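\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bp}{\mathbf{p}}

\title{H\"older-type inequalities on odd cycles and their complements: how far Finner's bound can fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_1,\ldots,Y_n$, where $n=2k+1\geq 5$, be $[0,1]$-valued random variables of mean $p\in(0,1)$, each independent of the family of its non-neighbours on the cycle $C_n$. We show that
\[ \E\left[\prod_{i=1}^n Y_i\right]\leq p^{n/2}\,\frac{(1+\sqrt p)^k+(1-\sqrt p)^k}{(1+\sqrt p)^k-(1-\sqrt p)^k}, \]
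and we decide exactly when this bound is attained. It is attained for all $p$ if $n\equiv\pm3 \pmod 8$, and for every $n$ if $p\leq 1-\frac{2}{k-1}$. For $n=5$ the extremal indicators are those of an example of Pelekis, Ramon and Wang. We also find the exact maximum for complements of odd cycles, and we show that Finner's bound is exceeded at every $p$ on any graph whose fractional packing number is not an integer. In contrast, if $n\geq7$ and $C_n$ is a strong dependency graph, then Finner's bound $p^{n/2}$ holds unless $p$ is exponentially small in $n$, and it can fail when $p\leq 3^{-n}$.
\end{abstract}

\noindent\emph{Keywords}: dependency graph; Finner's inequality; odd cycles; perfect graphs; one-dependent processes

\section{Introduction}\label{intro}

This article is about the gap between two H\"older-type inequalities: Finner's inequality for functions of independent random variables, and its analogue for dependency graphs, due to Pelekis, Ramon and Wang \cite{PRW}. We measure this gap on the minimal graphs for which it is present. We first fix the terminology.

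Graphs are finite and simple, and $N[v]$ is the set consisting of a vertex $v$ and its neighbours. A \emph{fractional packing} of $G=(V,E)$ is a function $\phi:V\to[0,1]$ such that $\phi(K):=\sum_{v\in K}\phi(v)\leq1$ for every clique $K$. The largest possible value of $\phi(V)$ is the \emph{fractional packing number} $\alpha^*(G)$. We write $\chi^*(G)$ for the fractional chromatic number, $C_n$ for the cycle on $n$ vertices and $\overline{C_n}$ for its complement. The constant vectors are denoted $\zero$ and $\one$.

\begin{definition}[Dependency graph]\label{weak}
Random variables $\{Y_v\}_{v\in V}$ are $G$-\emph{dependent} if every $Y_v$ is independent of the vector $(Y_w)_{w\notin N[v]}$.
\end{definition}

This is the definition used in \cite{PRW}. The following more restrictive one is also common.

\begin{definition}[Strong dependency graph]\label{strong}
Random variables $\{Y_v\}_{v\in V}$ are \emph{strongly} $G$-\emph{dependent} if $(Y_v)_{v\in A}$ and $(Y_v)_{v\in B}$ are independent whenever $A,B\subseteq V$ are disjoint and no edge joins them.
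\end{definition}

Suppose that the $Y_v$ take values in $[0,1]$ and have means $\bp=(p_v)_{v\in V}\in(0,1)^V$. If they are functions of independent random variables, and non-adjacent vertices use disjoint sets of these, then Finner's inequality \cite{Finner} gives
\[ \E\left[\prod_{v\in V}Y_v\right]\leq F(G,\bp):=\min_\phi\prod_{v\in V}p_v^{\phi(v)}, \]
where the minimum is over fractional packings. We call $F(G,\bp)$ \emph{Finner's bound}. When all means equal $p$ it is $p^{\alpha^*(G)}$. If the variables are only assumed to be $G$-dependent, then \cite[Theorem 2.2]{PRW} gives the weaker bound $\prod_v p_v^{1/\chi^*(G)}$. For equal means on $C_5$ the two bounds are $p^{5/2}$ and $p^2$, and \cite[Example 2.7]{PRW} exhibits $C_5$-dependent indicators that all equal one with probability $\frac{p^2+p^3}{2}$. This value lies strictly between the two bounds, which suggests the following question.

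\begin{problem}\label{prob}
Let $M(G,\bp)$ be the maximum of $\E\left[\prod_vY_v\right]$ over $G$-dependent $[0,1]$-valued random variables with means $\bp$, and let $M^{\mathrm{str}}(G,\bp)$ be the maximum over strongly $G$-dependent ones. What are these numbers, and when do they exceed $F(G,\bp)$?
\end{problem}

We write $p$ in place of $\bp$ when all means are equal. If $G$ is perfect, then the vertices of the polytope of fractional packings are indicators of independent sets (see \cite{Chvatal}), so Finner's bound holds for all $G$-dependent variables. By the strong perfect graph theorem \cite{CRST}, the minimal graphs not covered by this observation are $C_n$ and $\overline{C_n}$ for odd $n\geq5$. They are our main subject.

Several related extremal problems have been studied. The \emph{minimum} of $\E[\prod_v Y_v]$ is given by Shearer's theorem (see \cite{SS}), and He et al.\ \cite{He} compare it with the minimum for functions of independent variables. The maximum under $k$-wise independence is studied in \cite{PYY,BEKK}. Gandolfi, Keane and de Valk \cite{GKV} maximise the probability of two consecutive ones in a stationary one-dependent sequence. Day, Falgas-Ravry and Hancock \cite{DFH} find the extreme probabilities of connectivity for $1$-independent percolation on cycles of length at most five. Renou et al.\ \cite{Renou} extend Finner's inequality to quantum networks with bipartite sources and conjecture that it holds in all no-signalling theories; Girardin and Gisin \cite{GG} give numerical evidence against this. We know of no earlier determination of $M$ or $M^{\mathrm{str}}$ on the graphs considered here.

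Section \ref{results} contains the statements, and Sections \ref{cycles}--\ref{strongproof} contain the proofs.

\section{Results}\label{results}

\subsection{Odd cycles and their complements}

Define polynomials $\psi_j$ by
\[ \psi_0=1,\qquad \psi_1=1+2\sigma,\qquad \psi_{j+1}=(1+\sigma)\psi_j-\sigma^2\psi_{j-1}. \]
Our main result is the following. Its upper bound is the one displayed in the abstract.

\begin{theorem}\label{main}
Let $n=2k+1\geq5$ and $p\in(0,1)$. Set $s=\sqrt p$ and $\theta=\operatorname{artanh}s$. Then
\[ p^{n/2}\coth\big((k+1)\theta\big)\leq M(C_n,p)\leq p^{n/2}\coth(k\theta). \]
The upper bound is attained if and only if
\begin{equation}\label{cond}
(1+s)\,\psi_k(-s)\leq(1-s)\,\psi_k(s),
\end{equation}
and in that case exactly one distribution on $\{0,1\}^n$ attains it. Condition \eqref{cond} holds for every $p$ if $n\equiv\pm3\pmod 8$, and for every $n$ if $(k-1)(1-p)\geq2\sqrt p$. It fails if $n\equiv\pm1\pmod8$ and $p$ is sufficiently close to $1$.
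\end{theorem}

For the two smallest cycles the theorem gives
\[ M(C_5,p)=\frac{p^2+p^3}{2}\quad\text{for all }p,\qquad M(C_7,p)=p^3\,\frac{1+3p}{3+p}\quad\text{exactly when }p\leq\tfrac34. \]
Thus the example in \cite{PRW} is extremal, and it is the only extremal family of indicators. For each fixed $p$, the value of $M(C_n,p)$ is determined for all large $n$. Since $\coth>1$, Finner's bound fails on every odd cycle of length at least five, at every $p$.

The theorem also shows how far the inequality of \cite{PRW}, which gives $p^k$ on $C_n$, can be improved. We have $M(C_n,p)\sim p^k/k$ as $p\to0$. Moreover $M(C_n,p)\geq p^k/(k+1)$ for all $p$, because $\tanh(j\theta)\leq j\tanh\theta$.

On $\overline{C_n}$ the inequality of \cite{PRW} gives $p^2$, and Finner's bound is $p^{2+1/k}$. The maximum again lies strictly between them.

\begin{theorem}\label{anti}
Let $n=2k+1\geq5$ and $p\in(0,1)$. Then
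\[ M(\overline{C_n},p)=M^{\mathrm{str}}(\overline{C_n},p)=p^2\left(1-\frac{1-p}{k}\right). \]
\end{theorem}

\subsection{General graphs}

The construction behind Theorem \ref{main} exploits the fact that $p$ has two square roots. Using other roots of unity, we obtain a result for all graphs. It concerns prescribed means, which need not be small.

\begin{theorem}\label{general}
Let $G=(V,E)$ be a graph and $\bp\in(0,1)^V$. Let $\Phi$ be the set of fractional packings at which the minimum defining $F(G,\bp)$ is attained. If the affine hull of $\Phi$ contains no point of $\mathbb Z^V$, then $M(G,\bp)>F(G,\bp)$. In particular:
\begin{itemize}
\item[(i)] If $\alpha^*(G)$ is not an integer, then $M(G,p)>p^{\alpha^*(G)}$ for every $p\in(0,1)$.
\item[(ii)] For Lebesgue-almost every $\bp$, either $M(G,\bp)>F(G,\bp)$, or $F(G,\bp)=\prod_{v\in I}p_v$ for some independent set $I$.
\end{itemize}
\end{theorem}

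In other words, for generic means, Finner's bound is valid under Definition \ref{weak} only when it follows from discarding all variables outside one independent set.

\subsection{Strong dependency graphs}

On $C_5$ the two definitions coincide. One might therefore expect the example of \cite{PRW} to extend to longer cycles under Definition \ref{strong} as well. It does so only for very rare events.

\begin{theorem}\label{threshold}
Let $n\geq7$ be odd and $p\in(0,1)$.
\begin{itemize}
\item[(i)] If $p\geq\min\left\{\frac13,\,2^{-\lfloor(n-3)/4\rfloor}\right\}$, then $M^{\mathrm{str}}(C_n,p)=p^{n/2}$.
\item[(ii)] If $p\leq3^{-n}$, then $M^{\mathrm{str}}(C_n,p)>p^{n/2}$.
\end{itemize}
\end{theorem}

Part (i) improves the bound $p^{(n-1)/2}$ of \cite{PRW} to Finner's bound, with no error term. Part (ii) shows that a lower bound on $p$ of exponential order cannot be avoided.

\section{Proofs -- odd cycles}\label{cycles}

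\subsection{Signed measures}\label{signed}

Replacing $Y_v$ by the indicator of $\{U_v\leq Y_v\}$, where the $U_v$ are new independent uniform variables on $[0,1]$, preserves the means, the expected product and both kinds of dependence. So from now on all $Y_v$ are indicators. A probability measure $\mu$ on $\{0,1\}^V$ is $G$-dependent with means $\bp$ precisely when
\begin{equation}\label{linear}
\sum_y\mu(y)\,(y_v-p_v)\,f(y)=0
\end{equation}
for every $v$ and every function $f$ of the coordinates outside $N[v]$. These equations are linear in $\mu$.

Let $\mathcal K$ be a family of non-empty cliques, and let $\sigma_K$, $K\in\mathcal K$, be complex numbers with $\prod_{K\ni v}\sigma_K=p_v$ for all $v$. Give $\{0,1\}^{\mathcal K}$ the product measure in which $x_K=1$ has weight $\sigma_K$ and $x_K=0$ has weight $1-\sigma_K$. Let $\mu_{\boldsymbol\sigma}$ be its image under the map $y_v=\prod_{K\ni v}x_K$. This complex measure has total mass one, and $\mu_{\boldsymbol\sigma}(\one)=\prod_K\sigma_K$. It satisfies \eqref{linear}, because the coordinates outside $N[v]$ involve no clique that contains $v$. Evaluating a product construction at parameters that are not probabilities is a known device; compare \cite{DFH} and the treatment of Shearer's measure in \cite{SS}.

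For the rest of this section, $G=C_n$ has vertices $1,\ldots,n$, taken modulo $n$. Let $\mu_\sigma$ be the measure above with $\mathcal K$ the set of edges and all parameters equal to $\sigma\in\{s,-s\}$. For real $u$ set
\[ \nu_u=\frac{1+u}{2}\,\mu_s+\frac{1-u}{2}\,\mu_{-s}. \]
This signed measure has total mass one and satisfies \eqref{linear}. Since $n$ is odd, $\nu_u(\one)=us^n$.

\subsection{The construction}

\begin{lemma}\label{positive}
If $u=\coth((k+1)\theta)$, then $\nu_u\geq0$. If $u=\coth(k\theta)$, then $\nu_u\geq0$ if and only if \eqref{cond} holds.
\end{lemma}

\begin{proof}
Set $r=e^{-2\theta}=\frac{1-s}{1+s}$. For $u=\coth(j\theta)$, the inequality $\nu_u(y)\geq0$ is equivalent to
\begin{equation}\label{ratio}
r^j\mu_{-s}(y)\leq\mu_s(y).
\end{equation}
This is clear for $y=\one$. For other $y$ we use the transfer matrix
\[ Q=\begin{pmatrix}1-\sigma&\sigma\\1-\sigma&0\end{pmatrix}, \]
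indexed by $\{0,1\}$, which counts sequences of $x$'s without two consecutive ones. We have $\mu_\sigma(\zero)=\operatorname{tr}Q^n$. If $y\neq\zero,\one$, then $\mu_\sigma(y)$ is a product with a factor $\sigma^{\ell+1}$ for each maximal run of $\ell$ ones and a factor $(Q^\ell)_{11}/\sigma$ for each maximal run of $\ell$ zeros.

The matrix $Q^2$ has trace $1-\sigma^2$ and determinant $\sigma^2(1-\sigma)^2$. Computing the first few terms and applying the Cayley--Hamilton theorem, we obtain
\[ \operatorname{tr}Q^{2j+1}=(1-\sigma)^{j+1}\psi_j(\sigma),\qquad (Q^\ell)_{11}/\sigma=(1-\sigma)^{\lceil\ell/2\rceil}w_\ell(\sigma), \]
where $w_1=0$, $w_2=w_3=w_4=1$ and $w_{\ell+2}=(1+\sigma)w_\ell-\sigma^2w_{\ell-2}$.

Thus $(\psi_j)$, $(w_{2j+1})$ and $(w_{2j})$ all satisfy the recursion $f_{j+1}=(1+\sigma)f_j-\sigma^2f_{j-1}$. At $\sigma=s$ it reads $f_{j+1}-f_j=s(f_j-sf_{j-1})$, so the three sequences are non-decreasing. At $\sigma=-s$ the absolute values of its coefficients sum to $1-s+s^2\leq1$, so the three sequences stay in $[-1,1]$. Hence
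\begin{equation}\label{wbound}
|w_\ell(-s)|\leq w_\ell(s)\qquad\text{and}\qquad|\psi_j(-s)|\leq1\leq\psi_j(s).
\end{equation}

Let $y\neq\zero,\one$. Every run of zeros is followed by a one, so the sum of $\lceil\ell/2\rceil$ over these runs is at most $n/2$, and hence at most $k$. By \eqref{wbound}, inequality \eqref{ratio} holds for $j\geq k$. For $y=\zero$, inequality \eqref{ratio} follows from \eqref{wbound} when $j=k+1$, and it is equivalent to \eqref{cond} when $j=k$.
\end{proof}

\subsection{The upper bound}

Let $Y_1,\ldots,Y_n$ be $C_n$-dependent indicators of mean $p$, and define $u$ by $\E[\prod_iY_i]=us^n$. Write $R[a,b]=Y_aY_{a+1}\cdots Y_b$. We use the hypothesis only in the form
\begin{equation}\label{rule}
\E[Y_vW]=p\,\E[W]\quad\text{if $W$ is a function of variables other than }Y_{v-1},Y_v,Y_{v+1}.
\end{equation}
The plan is to bound the probability of the pattern $010{*}010{*}\cdots$ from above in terms of $u$, and then to use that this probability is non-negative.

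Call the elements of $T=\{1,3,\ldots,2k-1\}$ \emph{tests}. A test $t\equiv1\pmod4$ has \emph{left type} and \emph{centre} $c(t)=t+1$. A test $t\equiv3\pmod4$ has \emph{right type} and centre $c(t)=t-1$. Distinct centres are at distance at least three on the cycle, no two tests are adjacent, and the only centre adjacent to a test is its own. For a function $W$ of the test variables let
\[ \langle W\rangle=\E\left[W\prod_c\frac{Y_c}{p}\right], \]
where the product is over all centres. By \eqref{rule} we have $\langle1\rangle=1$, and a centre may be left out of the product if $W$ involves none of its tests. For $Z\subseteq T$ let $D_Z=\prod_{j\in Z}(1-Y_j)$.

Fix $Z\subseteq T$ and $t\in Z$. Say that $z\in Z$ is a \emph{rival} of $t$ if either $z>t$ and the two have different types, or $z<t$ and they have the same type. For a rival $z$ define
\[ Z(t,z)=\begin{cases}\{j\in Z:\ j>z\}\cup\{j\in Z:\ j<t,\ j\text{ has the type of }t\}&\text{if }z>t,\\ \{j\in Z:\ z<j<t,\ j\text{ has the type of }t\}&\text{if }z<t,\end{cases} \]
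and set
\[ H^t=1-\sum_{z\text{ rival of }t}Y_zD_{Z(t,z)}. \]

\begin{lemma}\label{identity}
For every assignment of values in $\{0,1\}$ to the tests, at most one term of the sum in $H^t$ is non-zero, and $D_Z=1-\sum_{t\in Z}Y_tH^t$.
\end{lemma}

\begin{proof}
Call $j\in Z$ \emph{occupied} if $Y_j=1$. The term of a rival $z<t$ indicates that $z$ is the last occupied test before $t$ that has the type of $t$. The term of a rival $z>t$ indicates that there is no such test, and that $z$ is the last occupied test in $Z$. These events are disjoint. It follows that $Y_tH^t=1$ exactly when $t$ is the first occupied test of its type and the last occupied test has the same type as $t$. If some test is occupied, exactly one $t$ has this property.
\end{proof}

The next lemma is the main step. We grow a run of ones from $t$ around the cycle and absorb the rivals one at a time. They are defined so that each is met at the right parity.

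\begin{lemma}\label{key}
For $t\in Z\subseteq T$ we have
\[ \langle Y_tH^t\rangle\geq su-p\sum_{z\text{ rival of }t}\langle D_{Z(t,z)}\rangle. \]
\end{lemma}

\begin{proof}
Let $a=\min\{t,c(t)\}$, and represent the vertices by the integers $a,\ldots,a+n-1$, adding $n$ to those smaller than $a$. In this representation let $z_1<\cdots<z_m$ be the rivals of $t$, and let $Z_i=Z(t,z_i)$. Set
\[ z_0=t,\qquad x_0=a+1,\qquad x_i=\min\{z_i,c(z_i)\}\quad(1\leq i\leq m). \]
The following facts come directly from the definitions.
\begin{itemize}
\item[(a)] Every $x_i-a$ is odd. (Changing the type changes the parity of $\min\{z,c(z)\}$, and so does adding $n$.)
\item[(b)] If $t$ has left type and $z_1=t+2$, then $c(z_1)=c(z_0)$ and $x_1=x_0$. In all other cases $c(z_i)\geq c(z_{i-1})+3$ and $x_i\geq x_{i-1}+2$.
\item[(c)] For $i\geq1$ we have $x_i+1\leq a+n-3$ and $Z_i\subseteq[x_i+2,a+n-3]$, and $\{z_j\}\cup Z_j\subseteq Z_i$ for $j>i$. All centres are at most $a+n-2$.
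\end{itemize}
For $0\leq i\leq m$ let
\[ H_i=1-\sum_{j>i}Y_{z_j}D_{Z_j},\qquad\Pi_i=\prod_{c>c(z_i)}\frac{Y_c}{p},\qquad A_i=p^{-(x_i-a+1)/2}\,\E\big[R[a,x_i]\,H_i\,\Pi_i\big], \]
where $c$ runs over centres. Then $A_0=\langle Y_tH^t\rangle$.

Consider $A_m$. Here $H_m=1$, and $\Pi_m$ can be removed by \eqref{rule}. Also by \eqref{rule}, we may insert the factors $Y_v/p$ for $v=x_m+2,x_m+4,\ldots,a+n-2$. Multiplying by all the remaining variables can only decrease the expectation, so
\[ A_m\geq p^{-(n-1)/2}\,\E\Big[\prod_iY_i\Big]=su. \]
It remains to prove that $A_{i-1}\geq A_i-p\langle D_{Z_i}\rangle$ for $1\leq i\leq m$. Write $z=z_i$, $x=x_i$ and $b=x_{i-1}$, so that $H_{i-1}=H_i-Y_zD_{Z_i}$. We first show that
\begin{equation}\label{fill}
A_{i-1}\geq p^{-(x-a+1)/2}\,\E\big[R[a,x]\,(H_i-Y_{x+1}D_{Z_i})\,\Pi_i\big].
\end{equation}
If $x=b$, then $z=x+1$ and $\Pi_{i-1}=\Pi_i$, so \eqref{fill} is an equality.

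Suppose that $x\geq b+2$. The function $H_{i-1}$ involves only the tests in $\{z\}\cup Z_i$. Hence the centres strictly between $c(z_{i-1})$ and $c(z)$ can be removed from $\Pi_{i-1}$. Since $Y_zY_{c(z)}=Y_xY_{x+1}$, this gives
\[ A_{i-1}=p^{-(b-a+3)/2}\,\E\big[R[a,b]\,(Y_{c(z)}H_i-Y_xY_{x+1}D_{Z_i})\,\Pi_i\big]. \]
In the first term we may replace $Y_{c(z)}$ by $Y_x$. Indeed, if $z$ has right type then $c(z)=x$. If $z$ has left type then $c(z)=x+1$, and by (b) and (c) the product $R[a,b]H_i\Pi_i$ involves none of $Y_{x-1},\ldots,Y_{x+2}$, so \eqref{rule} applies to both $Y_x$ and $Y_{x+1}$.

The integrand is now $R[a,b]\,Y_x\,(H_i-Y_{x+1}D_{Z_i})\,\Pi_i$. It is non-negative: Lemma \ref{identity} with $Y_z=1$ gives $H_i\geq D_{Z_i}$, and neither side involves $Y_z$. It does not involve $Y_{b+1},\ldots,Y_{x-1}$. By (a) and \eqref{rule} we may insert the factors $Y_v/p$ for $v=b+2,b+4,\ldots,x-2$. Multiplying further by $Y_{b+1}Y_{b+3}\cdots Y_{x-1}\leq1$ proves \eqref{fill}.

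The right side of \eqref{fill} equals $A_i-p^{-(x-a+1)/2}\,\E[R[a,x+1]D_{Z_i}\Pi_i]$. By (a), (c) and \eqref{rule},
\begin{equation}\label{unfill}
\E\big[R[a,x+1]\,D_{Z_i}\Pi_i\big]\leq\E\big[Y_aY_{a+2}\cdots Y_{x+1}\,D_{Z_i}\Pi_i\big]=p^{(x-a+1)/2}\,\E\big[Y_{x+1}D_{Z_i}\Pi_i\big].
\end{equation}
The last expectation is $p\langle D_{Z_i}\rangle$. If $z$ has left type, this holds because $x+1=c(z)$ and every test in $Z_i$ has centre at least $c(z)$. If $z$ has right type, then $Y_{x+1}=Y_z$ is removed by \eqref{rule}, and every test in $Z_i$ has centre larger than $c(z)$. The lemma follows by summing over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound follows from Lemma \ref{positive}. For the upper bound, set
\[ g_j=\frac{1+u}{2}(1-s)^j+\frac{1-u}{2}(1+s)^j. \]
Averaging the identity of Lemma \ref{identity} over independent Bernoulli variables of mean $\sigma$ gives
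\[ (1-\sigma)^{|Z|}=1-|Z|\sigma+\sigma^2\sum_{(t,z)}(1-\sigma)^{|Z(t,z)|}, \]
where the sum is over $t\in Z$ and rivals $z$ of $t$. This is an identity of polynomials. Combining its instances $\sigma=s$ and $\sigma=-s$, we get
\[ g_{|Z|}=1-|Z|\,su+p\sum_{(t,z)}g_{|Z(t,z)|}. \]
On the other hand, Lemmas \ref{identity} and \ref{key} give
\begin{equation}\label{step}
\langle D_Z\rangle\leq1-|Z|\,su+p\sum_{(t,z)}\langle D_{Z(t,z)}\rangle.
\end{equation}
Since $|Z(t,z)|<|Z|$, induction yields $\langle D_Z\rangle\leq g_{|Z|}$ for all $Z\subseteq T$. In particular $g_k\geq\langle D_T\rangle\geq0$, which rearranges to $u\leq\coth(k\theta)$.

\emph{The case of equality.} Suppose that $u=\coth(k\theta)$. Then $g_k=0$, so every inequality used to derive \eqref{step} for $Z=T$ is an equality. Take $(t,z)=(1,3)$ if $k=2$, and $(t,z)=(2k-1,2k-5)$ otherwise. Then $Z(t,z)=\emptyset$, and equality in \eqref{unfill}, together with \eqref{rule}, gives $\E[Y_a(1-Y_{a+1})Y_{a+2}]=0$. Rotating the labels, we conclude that the pattern $101$ almost surely occurs nowhere.

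We claim that this property and \eqref{rule} determine every moment $m(S)=\E[\prod_{v\in S}Y_v]$ from $m(\emptyset)=1$ and $m(V)=us^n$. Let $S\neq\emptyset,V$. If $S$ has a maximal arc $B$ of odd length, the product over $B$ equals the product over alternate vertices of $B$, so $m(S)=p^{(|B|+1)/2}m(S\setminus B)$. Otherwise, as $n$ is odd, $V\setminus S$ has a maximal arc $B$ of odd length, and in the same way $m(S\cup B)=p^{(|B|-1)/2}m(S)$. Each step lowers the number of arcs or reaches $V$, which proves the claim.

The signed measure $\nu_u$ satisfies \eqref{rule}, vanishes on configurations containing $101$, and has the same values of $m(\emptyset)$ and $m(V)$. So the law of $(Y_1,\ldots,Y_n)$ is $\nu_u$. By Lemma \ref{positive}, the upper bound is attained if and only if \eqref{cond} holds, and then only by $\nu_u$.

\emph{The range of \eqref{cond}.} Let $d_j=\psi_j(s)-\psi_{j-1}(s)$. Then $d_1=2s$, $d_2=s+s^2$ and $d_{j+1}=sd_j+s(1-s)\psi_{j-1}(s)$. Since $\psi_{j-1}(s)\geq1+s$ for $j\geq2$, induction gives $d_j\geq s+s^2$. Therefore
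\[ (1-s)\psi_k(s)\geq1+s-2p+(k-1)s(1-p). \]
In view of \eqref{wbound}, condition \eqref{cond} holds whenever $(k-1)(1-p)\geq2s$.

For $\sigma=-s$ with $\frac13<s\leq1$, the eigenvalues of $Q$ are $\sqrt{s(1+s)}\,e^{\pm i\varphi}$, where $0<\varphi\leq\pi/4$ and $\cos2\varphi=\frac{1-s}{2s}$. Hence $\psi_k(-s)$ has the sign of
\[ \cos\left(\frac{n\pi}{4}-\delta\right),\qquad\text{where}\quad\delta=\frac n2\arcsin\frac{1-s}{2s}. \]
If $n\equiv\pm1\pmod8$, then $\psi_k(-1)>0$, so \eqref{cond} fails for $s$ near $1$.

Let $n\equiv\pm3\pmod8$. For $k=2$, the right side of \eqref{cond} exceeds the left by $2s(2-p)>0$. Otherwise $k\geq5$, and we may assume that $(k-1)(1-p)<2s$. Then $s>0.78$ and $\frac{1-s}{2s}<\frac1{1.78(k-1)}<0.15$. As $\arcsin x\leq1.01x$ on $[0,0.15]$,
\[ \delta<\frac{1.01\,(2k+1)}{3.56\,(k-1)}\leq\frac{11.11}{14.24}<\frac\pi4. \]
So $\psi_k(-s)<0$, and \eqref{cond} holds.
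\end{proof}

For $k=3$ the difference between the two sides of \eqref{cond} is $2s(3-4p)$. This gives the range stated above for $C_7$.

\section{Proofs -- complements of cycles and general graphs}

The upper bound in Theorem \ref{anti} is a chaining argument of the kind used for Bell inequalities in \cite{BC}.

\begin{proof}[Proof of Theorem \ref{anti}]
Label the vertices of $\overline{C_n}$ by $\mathbb Z_n$ so that the non-neighbours of $v$ are $v+k$ and $v+k+1$. Set $q=1-p$. Since $Y_0$ and $Y_k$ are independent,
\[ pq=\Prob[Y_0=1,Y_k=0]\leq\sum_{i=0}^{k-1}\Prob[Y_i=1,Y_{i+1}=0]. \]
Hence $\E[Y_iY_{i+1}]\leq p-pq/k$ for some $i$. The vertex $i-k$ is adjacent to neither $i$ nor $i+1$, so $\E[\prod_vY_v]\leq p^2(1-q/k)$.

For the construction, let $\{v:Y_v=1\}$ be all of $\mathbb Z_n$ with probability $p^2(1-q/k)$, and empty with probability $q^2(1-p/k)$. Let it be any given interval of $k+1$ consecutive residues with probability $p^2q/k$, and any given interval of $k$ consecutive residues with probability $pq^2/k$. These numbers sum to one. Counting intervals gives the following joint law.
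\[ \begin{array}{c|cccc}
(Y_{v+k},Y_{v+k+1})&11&10&01&00\\ \hline
Y_v=1&p^2(1-q/k)&p^2q/k&p^2q/k&pq(1-p/k)\\
Y_v=0&pq(1-q/k)&pq^2/k&pq^2/k&q^2(1-p/k)
\end{array} \]
In every column the ratio is $p:q$, so the variables are $\overline{C_n}$-dependent with mean $p$. Finally, $C_n$ contains no $4$-cycle. Thus one of the sets $A,B$ in Definition \ref{strong} has at most one element, and the variables are strongly dependent.
\end{proof}

For Theorem \ref{general} we need two standard facts (see \cite{Schrijver}). First, a linear program with a finite optimum has a strictly complementary pair of optimal solutions: an inequality constraint is tight at the primal solution if and only if its dual variable is positive. Second, if a rational system $Ax=b$ has no integer solution, then there is a rational row vector $\lambda$ such that $\lambda A$ is integral and $\lambda b$ is not an integer.

\begin{proof}[Proof of Theorem \ref{general}]
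Maximise $\sum_v\phi(v)\ln(1/p_v)$ over $\phi\in\mathbb R^V$, subject to $\phi(K)\leq1$ for all non-empty cliques $K$. Replacing a negative coordinate by zero preserves feasibility and increases the objective. So the set of optimal solutions is $\Phi$, and the optimal value is $-\ln F(G,\bp)$.

Take a strictly complementary pair $\phi^\circ$, $(\tau_K)$, and let $\mathcal K=\{K:\tau_K>0\}$. Then
\[ \sum_{K\ni v}\tau_K=\ln(1/p_v)\quad(v\in V),\qquad\sum_K\tau_K=-\ln F(G,\bp). \]
If $x\in\mathbb R^V$ satisfies $x(K)=1$ for all $K\in\mathcal K$, then $\phi^\circ+\varepsilon(x-\phi^\circ)\in\Phi$ for small $\varepsilon$, so $x$ lies in the affine hull of $\Phi$. By hypothesis, this system therefore has no integer solution. Hence there are rationals $\lambda_K$, $K\in\mathcal K$, such that $\sum_{K\ni v}\lambda_K\in\mathbb Z$ for every $v$, while $\Lambda=\sum_K\lambda_K\notin\mathbb Z$.

Let $\mu$ and $\mu'$ be the measures of Section \ref{signed} with parameters $e^{-\tau_K}$ and $e^{-\tau_K+2\pi i\lambda_K}$, respectively. Both have total mass one and satisfy \eqref{linear}. Since $0<e^{-\tau_K}<1$, the measure $\mu$ is positive at every point where $\mu'$ is non-zero. So for small $\varepsilon>0$,
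\[ \mu+\varepsilon\,(\mu-\operatorname{Re}\mu') \]
is a $G$-dependent probability measure with means $\bp$. Its mass at $\one$ is
\[ F(G,\bp)\big(1+\varepsilon(1-\cos2\pi\Lambda)\big)>F(G,\bp). \]

For (i), note that every point of the affine hull of $\Phi$ has coordinate sum $\alpha^*(G)$. For (ii), note that $\Phi$ is a single point unless $(\ln p_v)_v$ lies on one of finitely many hyperplanes, and that an integral fractional packing is the indicator of an independent set.
\end{proof}

\section{Proofs -- strong dependency graphs}\label{strongproof}

The proof of Theorem \ref{threshold}(i) uses the method of duplicated variables, which is familiar from correlation inequalities in statistical mechanics.

\begin{proof}[Proof of Theorem \ref{threshold}]
Write $n=2k+1$, $s=\sqrt p$ and $J=\lfloor(n-3)/4\rfloor$.

(i) The probability measure $\mu_s$ is strongly $C_n$-dependent, so $M^{\mathrm{str}}(C_n,p)\geq p^{n/2}$. Conversely, let $Y_1,\ldots,Y_n$ be strongly $C_n$-dependent indicators of mean $p$. Write $\E[\prod_iY_i]=us^n$ and $m[a,b]=\E[Y_a\cdots Y_b]$. We must show that $u\leq1$.

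\emph{The case $p\geq\frac13$.} Define $\epsilon_v$ by $m[v-1,v+1]=p^2(1-\epsilon_v)$, so that $p^2\epsilon_v$ is the probability of the pattern $101$ centred at $v$. Rotate the labels so that $\epsilon=\epsilon_3$ is the smallest. No edge joins two of the sets $\{1,2\},\{4,5,6\},\{8\},\{10\},\ldots,\{2k\}$, and so
\[ us^n\leq m[1,2]\,p^{k-1}(1-\epsilon). \]
By reflection about the vertex $3$, the same holds with $m[4,5]$ in place of $m[1,2]$. Moreover,
\[ m[1,2]\,m[4,5]=\E[Y_1Y_2Y_4Y_5]\leq m[1,5]+p^2\epsilon\leq p^3(1-\epsilon)+p^2\epsilon. \]
Therefore $u^2\leq(1-\epsilon)^2(1-\epsilon+\epsilon/p)\leq(1-\epsilon)^2(1+2\epsilon)\leq1$.

\emph{The case $J\geq2$ and $p\geq2^{-J}$.} Let $\tilde\E$ denote expectation conditional on $Y_2=Y_4=\cdots=Y_{2k-2}=1$, an event of probability $p^{k-1}$. Let $\eta_i=Y_{2i+1}$ for $0\leq i\leq k-1$. For $1\leq i\leq k-2$, no edge joins $[1,2i]$ to $[2i+2,2k-1]$. Hence $(\eta_j)_{j<i}$ and $(\eta_j)_{j>i}$ are independent under the conditional law.

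Set $\Gamma=\eta_1\cdots\eta_{k-2}$ and $\gamma=\tilde\E[\Gamma]$. We have $us^n\leq p\,m[1,2k-2]$, $us^n\leq p\,m[2,2k-1]$ and $m[1,2k-1]\leq p^k$. In the new notation these read
\begin{equation}\label{three}
su\leq\tilde\E[\eta_0\Gamma],\qquad su\leq\tilde\E[\Gamma\eta_{k-1}],\qquad\tilde\E[\eta_0\Gamma\eta_{k-1}]\leq p.
\end{equation}
In particular $su\leq\gamma$, so we may assume that $\gamma>s$.

Let $\eta'$ be an independent copy of $\eta$ under the conditional law, and set $\zeta_i=1-\eta_i\eta_i'$. Then
\[ \Delta:=\gamma\,\tilde\E[\eta_0\Gamma\eta_{k-1}]-\tilde\E[\eta_0\Gamma]\,\tilde\E[\Gamma\eta_{k-1}]
=\frac12\,\tilde\E\left[(\eta_0-\eta_0')(\eta_{k-1}-\eta_{k-1}')\prod_{i=1}^{k-2}(1-\zeta_i)\right]. \]
Expand the product. A term that omits some $\zeta_i$ splits into two independent factors. The left factor changes sign when $\eta$ and $\eta'$ are exchanged, so it has mean zero. Only the term containing every $\zeta_i$ survives.

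There are $J$ odd indices in $[1,k-2]$, and the corresponding $\eta_i$ are independent. With $\gamma_i=\tilde\E[\eta_i]$ we thus have $\gamma\leq\prod_{i\text{ odd}}\gamma_i$. Two applications of the arithmetic-geometric means inequality give
\[ |\Delta|\leq\frac12\prod_{i\text{ odd}}(1-\gamma_i^2)\leq\frac12\left(1-\gamma^{2/J}\right)^J. \]
Now $\gamma^{2/J}\geq p^{1/J}\geq\frac12$, and $\gamma^{2/J}\geq\gamma$ because $J\geq2$. Hence $|\Delta|\leq2^{-J}(1-\gamma)\leq p(1-\gamma)$. By \eqref{three}, $pu^2\leq p\gamma+|\Delta|\leq p$, as required. The two cases together cover the stated range.

(ii) Select each vertex and each edge of $C_n$ independently with probability $\beta$, where $(1-\beta)^3=1-p$; thus $\beta\geq p/3$. Let $Y_v=1$ if $v$ or an edge containing $v$ is selected, and let $\mu$ be the resulting law. It is strongly $C_n$-dependent with mean $p$. Every proper subset of the cycle is a union of at most $k$ vertices and edges. So for all $y\neq\one$,
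\[ \mu(y)\geq\beta^k(1-\beta)^{2n}\geq\kappa:=(p/3)^k(1-p)^n. \]
Add $\kappa\prod_v(2y_v-1)$ to $\mu(y)$ for every $y$. The result is a probability measure with the same marginals as $\mu$ on all proper subsets of the vertices. Two non-empty disjoint sets with no edge between them cannot cover the cycle, so the new measure is still strongly $C_n$-dependent. Its mass at $\one$ is at least $\kappa$. If $p\leq3^{-n}$, then $\kappa/p^{n/2}\geq\sqrt3\,(1-n3^{-n})>1$.
\end{proof}

\section{Remarks}

Theorem \ref{main} leaves one range open. When \eqref{cond} fails, which requires $n\equiv\pm1\pmod8$ and $p>1-\frac2{k-1}$, we know that the upper bound is strict, but we have not determined $M(C_n,p)$. The only obstruction to the construction is then the sign of $\nu_u(\zero)$. It is natural to ask whether the maximum is attained by $\nu_u$, with $u$ chosen so that $\nu_u(\zero)=0$.

Let $p_n$ be the supremum of those $p$ for which $M^{\mathrm{str}}(C_n,p)>p^{n/2}$. Theorems \ref{anti} and \ref{threshold} give $p_5=1$ and $3^{-n}\leq p_n\leq2^{-\lfloor(n-3)/4\rfloor}$ for odd $n\geq7$. We do not know whether $p_n^{1/n}$ converges.

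\end{document}
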